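# Dispatching With and Without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dispatching problem, one vehicle delivers orders with release times in batches, and the duration of a trip is a monotone set function of its batch. A 1.5-approximation for the makespan has been claimed whenever this function is fractionally subadditive and a natural linear relaxation can be solved. We show that the approximation threshold in this setting is exactly 2. For every $\varepsilon>0$, approximating the makespan within $2-\varepsilon$ is NP-hard, even for explicit fractionally subadditive functions whose values and relaxation are computable in polynomial time. Unless P = NP, no efficient algorithm therefore has a better constant guarantee than waiting for the last order and dispatching everything at once. We also prove that the relaxation's integrality gap on this class is exactly 2, which refutes its claimed 1.5 bound unconditionally. These lower bounds use functions that are not submodular.

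We then study the maximum flow time, for which submodularity is decisive. Fractionally subadditive functions admit no constant approximation unless P = NP. For submodular functions with integer data we give a polynomial-time 5-approximation, and we show that any factor below 4 requires exponentially many value queries.

## 1 Introduction

In same-day delivery and e-commerce warehousing, new orders arrive while earlier ones are being served. Leaving early keeps the vehicle productive, but leaving late allows larger and more efficient batches. Erazo and Toriello (2022) isolate this trade-off in a model with release times, a single uncapacitated vehicle and a set function $f$ that gives the time needed to dispatch each batch. Their objective is the makespan, the time at which the vehicle returns from its last trip.

The simplest plan waits for the last order and makes one trip; it is a 2-approximation. The basic question about the model is how much optimization can improve on this plan. Erazo and Toriello (2022) round a linear relaxation and state a guarantee of 1.5. Although they formulate the model for submodular $f$, they stress that their argument needs only *fractional subadditivity*, and conclude that it applies to any such function whose relaxation can be solved efficiently. The journal version (Erazo and Toriello, 2025) drops submodularity from the model and announces the same ratio for subadditive functions, given an optimal solution of the relaxation.

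We show that, in this generality, the single trip cannot be improved upon in the worst case. The obstacle is not the evaluation of $f$ or the solution of the relaxation, since both are easy in our instances. We also examine what submodularity contributes, using the maximum flow time: the longest interval between an order's release and the end of its trip. This objective models a uniform delivery promise, and it remains meaningful over long horizons. Our main contributions are the following.

1. We determine the approximability of the makespan for fractionally subadditive dispatch times. A factor of $2-\varepsilon$ is NP-hard, even when $f$ is the value of an explicit covering linear program and the relaxation is solvable in polynomial time (Theorem 6). This matches the single-trip guarantee, which holds for all monotone subadditive functions.

2. We prove that the relaxation has integrality gap exactly 2 on fractionally subadditive functions (Theorem 4), and we locate the error in the earlier analysis.

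3. We separate the two function classes under the maximum flow time objective. With fractionally subadditive dispatch times, every constant factor is NP-hard (Theorem 7). With submodular dispatch times and integer data, the best factor achievable with polynomially many value queries lies between 4 and 5 (Theorems 8 and 9).

Our makespan lower bounds do not apply to submodular functions or to traveling salesman tour lengths. In particular, we do not decide whether 1.5 is attainable for submodular $f$.

Section 2 reviews related work, and Section 3 defines the model and collects preliminary results. Section 4 treats the makespan, Section 5 treats the maximum flow time, and Section 6 concludes. The two longer proofs appear in the appendices.

## 2 Literature Review

### 2.1 Dispatching with Release Times

The dispatching model abstracts problems in same-day delivery (Klapp et al., 2018; Stroh et al., 2022) and in batch scheduling. It is strongly NP-hard for family setup times (Yuan et al., 2006) and for routing on unions of paths (Erazo and Toriello, 2022). The latter paper also shows that solutions with at most $d$ trips can lose a factor of $1+1/d$, and that the integrality gap is at least $4/3$. These bounds concern particular kinds of algorithms. We are not aware of an earlier inapproximability factor for the makespan when $f$ can be evaluated efficiently. Our Lemma 3 adapts the calculation behind their $4/3$ example.

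### 2.2 Maximum Flow Time

In broadcast scheduling, where requests for the same page are served together, serving the oldest request first is 2-competitive for the maximum flow time (Chang et al., 2011; Chekuri et al., 2009).

The closest work to Section 5 is by Guo et al. (2021). They give a constant-competitive algorithm for delivery on trees, and they rule out constant factors in general metrics, where evaluating a batch is itself NP-hard. Their single-vehicle analysis relies on inequalities that hold for all monotone submodular functions. It thus implicitly gives a factor of 8 in our model when the optimum is known, and the existence of *some* constant for submodular $f$ should be credited to them. We borrow their division of time into periods and their idea of letting small losses accumulate in a saturated vehicle. What is new here is the factor 5, the lower bound of 4, and hardness for efficiently computable, fractionally subadditive functions.

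Recent work on subadditive batching (Lu et al., 2026) minimizes service cost plus per-batch delay, which is a different objective.

### 2.3 Hardness of Approximation

We reduce from Label Cover, in the tradition of the set cover reductions of Lund and Yannakakis (1994) and Feige (1998). Those reductions make every cover expensive. Ours must instead show that, however the orders are divided into a bounded number of groups, one group is about as expensive to cover fractionally as the whole. To prevent a schedule from treating parts of the instance separately, we use a product construction related to fortification (Moshkovitz, 2014).

Our query lower bound uses the pair of functions with which Svitkina and Fleischer (2011) hide a partition. It combines them through a random edge orientation, in the spirit of the lower bounds for submodular vertex cover (Goel et al., 2009; Iwata and Nagano, 2009).

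## 3 Model Formulation and Preliminaries

An instance consists of orders $N=\{1,\dots,n\}$, release times $0=r_1\le\dots\le r_n$, and a monotone function $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$. We consider three nested classes of functions, from smallest to largest.

1. *Submodular:* $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$.
2. *Fractionally subadditive:* $f(S)\le\sum_{S'\subseteq S}\alpha_{S'}f(S')$ whenever $\alpha\ge0$ and $\sum_{S'\ni i}\alpha_{S'}=1$ for all $i\in S$.
3. *Subadditive:* $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$.

A *schedule* partitions $N$ into non-empty batches $S_1,\dots,S_k$ and gives them departure times satisfying $t_j\ge\max_{i\in S_j}r_i$ and $t_{j+1}\ge t_j+f(S_j)$. Its makespan and maximum flow time are, respectively,

$$t_k+f(S_k)\qquad\text{and}\qquad\max_j\Big\{t_j+f(S_j)-\min_{i\in S_j}r_i\Big\}.$$

We write $z^*$ and $F^*$ for their optimal values.

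After eliminating the departure times, the linear relaxation of Erazo and Toriello (2022) becomes

$$
\begin{aligned}
z^{LP}=\min_{x\ge0,\,z}\quad & z\\
\text{s.t.}\quad & r_j+\sum_{S:\,\max S\ge j}x_Sf(S)\le z && j\in N,\\
&\sum_{S\ni i}x_S=1 && i\in N.
\end{aligned}\tag{1}
$$

### 3.1 Mode Functions and Applications

Suppose we are given a list of subsets $A\subseteq N$, called *modes*, with durations $c_A>0$. The list may contain repetitions, and every order belongs to some mode. A *weight vector* $w\ge0$ on the modes has cost $c(w)=\sum_Ac_Aw_A$, and it *covers* order $i$ if $\sum_{A\ni i}w_A\ge1$. The associated *mode function* is

$$f(S)=\min\{c(w): w\text{ covers every order in }S\}.$$

This function describes a machine that shares its time among configurations, each of which advances several jobs in parallel. It is also the set covering relaxation of routing with a given menu of routes.

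A mode function is monotone, and it can be evaluated by linear programming. It is fractionally subadditive, because if $w^{S'}$ covers $S'$ for each $S'$, then $\sum_{S'}\alpha_{S'}w^{S'}$ covers $S$. Whenever we discuss complexity for these functions, the list of modes is part of the input.

### 3.2 Preliminary Results

The first part of the next statement is due to Erazo and Toriello (2022).

**Proposition 1.** *If $f$ is subadditive, the single-batch schedule has makespan at most $2z^*$. If $f$ is fractionally subadditive, its makespan is at most $2z^{LP}$.*

*Proof.* The makespan is $r_n+f(N)$. Clearly $r_n\le z^*$, and subadditivity gives $f(N)\le z^*$. In (1), the constraint for $j=n$ gives $r_n\le z^{LP}$. The constraint for $j=1$ and fractional subadditivity give $f(N)\le z^{LP}$. □

**Proposition 2.** *For mode functions, an optimal solution of (1) can be computed in polynomial time.*

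*Proof.* Consider the polynomial-size program that minimizes $z$ over $y\ge0$ subject to

$$r_j+\sum_{k\ge j}\sum_Ac_Ay_{A,k}\le z\quad(j\in N),\qquad\sum_{k\ge i}\sum_{A\ni i}y_{A,k}\ge1\quad(i\in N).$$

Let $w^S$ be an optimal weight vector for $S$. A solution $(x,z)$ of (1) yields the feasible solution $y_{A,k}=\sum_{S:\max S=k}x_Sw^S_A$ with the same $z$.

Conversely, given $(y,z)$, put weight $y_{A,k}$ on the batch $A\cap\{1,\dots,k\}$. This batch has duration at most $c_A$ and largest index at most $k$, so the time constraints of (1) hold. If an order receives total weight above one, delete it from batches whose total weight equals the excess. This splits at most one batch per order, and by monotonicity it preserves the time constraints. The result is a solution of (1) with value $z$ and polynomial support. □

Our lower bounds group the trips of a schedule by departure time. Given a schedule for a mode function and an integer $j\ge0$, let $w^j$ be the sum of optimal weight vectors for the batches that depart during $[j,j+1)$. We call the $w^j$ the schedule's *group vectors*. The cost $c(w^j)$ is the total duration of those batches. An order with integer release time $r$ is covered by some $w^j$ with $j\ge r$.

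**Lemma 3.** *Let $T\ge2$ be an integer and $\delta\in(0,1)$. Suppose an instance with a mode function contains, for each $r\in\{0,\dots,T-2\}$, a set $O_r$ of orders released at time $r$ with the following property. Whenever each order of $O_r$ is covered by one of at most $2T$ weight vectors of total cost at most $2T$, one of these vectors costs at least $(1-\delta)(T-r)$. Then $z^*\ge2(1-\delta)T-2$.*

*Proof.* Take a schedule with makespan below $2T$, as otherwise there is nothing to prove. Its group vectors $w^0,\dots,w^{2T-1}$ have total cost at most $2T$. The property of $O_0$ gives an index $j$ with $c(w^j)\ge(1-\delta)T$. If $j\ge T-2$, the makespan is at least $T-2+(1-\delta)T$, which suffices.

Otherwise, apply the property of $O_{j+1}$ to the vectors with index above $j$. One of them costs at least $(1-\delta)(T-j-1)$. The trips of both groups depart at time $j$ or later, so the makespan is at least

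$$j+(1-\delta)T+(1-\delta)(T-j-1)\ge2(1-\delta)T-1.\qquad\square$$

## 4 Makespan Analysis

Lemma 3 applies when splitting a set of orders does not make it easier to serve. We first construct such sets for which the relaxation can nevertheless spread the work evenly over time. We then replace the fractional solution by an integral one that is hard to find.

### 4.1 Integrality Gap

**Theorem 4.** *The supremum of $z^*/z^{LP}$ over instances with monotone fractionally subadditive dispatch times is 2. It is approached by mode functions with unit durations.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, fix $T\ge2$ and $\delta\in(0,1)$. Let $\tau=\delta^2/(16T)$, and take an integer $M\ge2T/(\tau\delta)$.

There is a mode of duration one for each pair $(t,\ell)$ with $t\in\{0,\dots,T-1\}$ and $\ell\in\{1,\dots,M\}$. We call $t$ the mode's *slot*. For each $r\le T-2$ and each set $X$ of exactly $M$ modes with slots at least $r$, the set $O_r$ contains an order released at time $r$ that belongs to precisely the modes in $X$.

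In (1), give weight $1/M$ to each mode, viewed as a batch. Every order receives total weight one. A mode in slot $t$ has dispatch time at most one and contains only orders released by time $t$. The sum in the time constraint for $j$ is therefore at most $T-r_j$, and so $z^{LP}\le T$.

We now verify the hypothesis of Lemma 3. Fix $r$ and let $q=T-r\ge2$. Consider at most $2T$ weight vectors of total cost at most $2T$, each costing less than $(1-\delta)q$. Discard every mode on which their combined weight exceeds $\tau$. At most $2T/\tau\le\delta M$ modes are discarded, so at least $(1-\delta/2)qM\ge M$ modes with slots at least $r$ remain. Let $X$ be a uniformly random set of $M$ of these.

For each of our vectors $w$, the variable $Y=\sum_{A\in X}w_A$ has mean at most

$$\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2.$$

The events $A\in X$ are pairwise negatively correlated, and each remaining mode has weight at most $\tau$. Hence $\operatorname{Var}Y\le\tau\,\mathbb EY\le\tau$. By Chebyshev's inequality, $\Pr(Y\ge1)\le4\tau/\delta^2=1/(4T)$. A union bound shows that some order of $O_r$ is covered by none of the vectors, as required.

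Thus $z^*\ge2(1-\delta)T-2$. Letting $T\to\infty$ and $\delta\to0$ completes the proof. □

Theorem 11 of Erazo and Toriello (2022) asserts a schedule of makespan at most $1.5\,z^{LP}$, and its proof is stated for all monotone fractionally subadditive functions. By Theorem 4, such a schedule need not exist, regardless of the number of trips.

The error lies in case 2 of their Appendix D.1. In their notation, the right-hand side of their inequality (5) is bounded below by replacing $f(D)$ with the smaller number $\xi_{h+1}$. The resulting bound is then used as though it still contained $f(D)$. The same step is needed for submodular functions, although Theorem 4 does not refute the claim in that case.

### 4.2 Hardness of Approximation

The next lemma supplies both of our NP-hardness results. In the positive case, the work splits into unit trips, one per slot. In the negative case, it behaves like the instance of Theorem 4.

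**Lemma 5.** *Fix positive integers $T,k,B$ and $\delta\in(0,1)$. There is a polynomial-time reduction from an NP-complete problem that produces modes of equal duration, each assigned to a slot in $\{0,\dots,T-1\}$, and disjoint sets of orders $O_I$, one for each non-empty interval $I$ of slots. Every order of $O_I$ belongs to some mode, and only to modes with slots in $I$. Moreover:*

*(a) For a "Yes" input, the orders can be partitioned into sets $P_0,\dots,P_{T-1}$ such that $f(P_t)\le1$ for all $t$ and $O_I\subseteq\bigcup_{t\in I}P_t$ for all $I$.*

*(b) For a "No" input, suppose each order of $O_I$ is covered by one of at most $k$ weight vectors of total cost at most $B$. Then one of these vectors has cost at least $(1-\delta)|I|$ on the modes with slots in $I$.*

The proof is in Appendix A. Both conclusions remain valid if we keep only some of the sets $O_I$.

**Theorem 6.** *For every $\varepsilon>0$, it is NP-hard to approximate the optimal makespan within a factor of $2-\varepsilon$, even when $f$ is a mode function with equal durations. Hence, unless P = NP, the best constant factor achievable in polynomial time is exactly 2, for both fractionally subadditive and subadditive dispatch times. This remains true if the algorithm is given an optimal solution of (1).*

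*Proof.* Apply Lemma 5 with $k=B=2T$. For each $r\in\{0,\dots,T-2\}$, keep the set $O_{\{r,\dots,T-1\}}$ and release its orders at time $r$.

For a "Yes" input, every order in $P_t$ is released by time $t$. Dispatching $P_t$ at time $t$ gives $z^*\le T$. For a "No" input, part (b) is the hypothesis of Lemma 3, so $z^*\ge2(1-\delta)T-2$. Choose constants $T$ and $\delta$ with $2\delta+2/T<\varepsilon$. A $(2-\varepsilon)$-approximation then distinguishes the two cases.

Proposition 1 gives the matching upper bound. By Proposition 2, an optimal solution of (1) can be computed within the reduction. □

## 5 Maximum Flow Time Analysis

When the vehicle is always busy, time lost on one trip delays every later order. A constant approximation for the maximum flow time must therefore use essentially no more dispatch time than an optimal schedule, over arbitrarily long periods. In exchange, it may hold orders longer and form larger batches. We show that an efficient algorithm can exploit this freedom for submodular functions, but not for fractionally subadditive ones.

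### 5.1 Fractionally Subadditive Functions

**Theorem 7.** *For every fixed integer $\Phi\ge2$, it is NP-hard to distinguish $F^*\le2$ from $F^*>\Phi$, even when $f$ is a mode function with equal durations.*

*Proof.* Apply Lemma 5 with $T=4\Phi(\Phi+3)$, $k=B=T+\Phi$ and $\delta=1/T$. Keep all sets of the form $O_{\{t\}}$ and $O_{\{t,t+1\}}$, and release their orders at time $t$. For a "Yes" input, dispatching $P_t$ at time $t$ gives $F^*\le2$.

Suppose a "No" input has a schedule with maximum flow time at most $\Phi$. The schedule ends by time $T-1+\Phi$, so part (b) applies to its group vectors. A batch departing during $[j,j+1)$ contains only orders released during $[j-\Phi,j]$. An optimal weight vector ignores modes that contain no order of its batch. Therefore $w^j$ uses at most $\Phi+2$ slots, namely $j-\Phi,\dots,j+1$.

Let $C^j_t$ be the cost of $w^j$ in slot $t$, and let $C_t=\sum_jC^j_t$. Part (b) with $I=\{t\}$ gives $C_t\ge1-\delta$. On the other hand,

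$$\sum_{t=0}^{T-1}\big(C_t-(1-\delta)\big)\le(T-1+\Phi)-(T-1)=\Phi.$$

Hence fewer than $4\Phi$ slots have $C_t>5/4$, and there is a block of $\Phi+3$ consecutive slots with $C_t\le5/4$ throughout.

For consecutive slots $t,t+1$ in this block, part (b) gives an index $j$ with $C^j_t+C^j_{t+1}\ge2-2\delta$. Both terms are then at least $3/4-2\delta>5/8$. In each slot of the block, at most one group has cost above $5/8$. The same index $j$ must therefore work for all consecutive pairs, so $w^j$ uses $\Phi+3$ slots. This is a contradiction. □

### 5.2 Submodular Functions

We now assume that $f$ is submodular and is accessed through value queries. The algorithm divides time into periods and allows each order two consecutive batches. One of the two has an even index and the other an odd index. All choices can then be encoded by a single set and optimized together.

**Algorithm 1** (parameter $D>0$)

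1. For each integer $k$, let $R_k=\{i:(k-1)D\le r_i<kD\}$.
2. For $X\subseteq N$, let $B_k(X)=(R_{k-1}\cup R_k)\cap X$ if $k$ is even, and $B_k(X)=(R_{k-1}\cup R_k)\setminus X$ if $k$ is odd.
3. Find $X$ minimizing $\sum_kf(B_k(X))$, and write $B_k=B_k(X)$.
4. Dispatch the non-empty batches in increasing order of $k$. Batch $B_k$ leaves at time $kD$ or when the vehicle returns, whichever is later.

The objective in step 3 has at most $2n$ non-trivial terms, each submodular in $X$. It can thus be minimized in polynomial time (Schrijver, 2003).

**Theorem 8.** *Let $f$ be monotone and submodular. If $D\ge F^*$, Algorithm 1 returns a schedule with maximum flow time at most $5D$. If the release times and the values of $f$ are integers, a 5-approximation can be computed in polynomial time.*

*Proof.* The sets $X$ correspond exactly to the assignments that send each order of each $R_k$ to batch $k$ or $k+1$. We claim that, for all $a\le b$,

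$$\sum_{k=a}^bf(B_k)\le(b-a+3)D.\tag{2}$$

Fix an optimal schedule, and let $U_k$ be the union of its batches that depart during $[(k-1)D,kD)$. Since $D\ge F^*$, we have $U_k\subseteq R_{k-1}\cup R_k$.

Let $Q=B_a\cup\dots\cup B_b$, which is contained in $R_{a-1}\cup\dots\cup R_b$. Reassign the orders of $Q$ as follows.

- For $a\le k\le b$, send $Q\cap U_k$ to batch $k$.
- Send $Q\cap U_{a-1}$, a subset of $R_{a-1}$, to batch $a$.
- Send $Q\cap U_{b+1}$, a subset of $R_b$, to batch $b$.

This is a valid assignment, and it changes no batch outside $a,\dots,b$. By the minimality of $X$, subadditivity and monotonicity, the left side of (2) is at most the total duration of the optimal batches that meet $Q$. Those batches depart no earlier than $(a-2)D$ and return no later than $(b+1)D$. This proves (2).

By (2), batch $B_b$ returns no later than

$$\max_{a\le b}\Big\{aD+\sum_{k=a}^bf(B_k)\Big\}\le(b+3)D.$$

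Its orders are released at time $(b-2)D$ or later, so their flow times are at most $5D$.

For integer data, $F^*$ is an integer. The case $f(N)=0$ is trivial, so assume $1\le F^*\le r_n+f(N)$. Call $D$ *successful* if the algorithm returns maximum flow time at most $5D$, and regard $0$ as unsuccessful. Bisection finds a successful integer $D$ for which $D-1$ is unsuccessful. The first part of the proof then gives $D-1<F^*$, so $D\le F^*$. □

The factor 5 is close to the best possible, even with unlimited computation between queries.

**Theorem 9.** *For every $\varepsilon>0$ there is a constant $c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{cn}$ value queries, there is a monotone submodular instance with $n$ orders and integer data on which it returns a schedule with maximum flow time at most $(4-\varepsilon)F^*$ with probability at most $e^{-cn}$.*

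The proof is in Appendix B. It hides a schedule of short trips that keeps the vehicle exactly up to date. An algorithm that cannot find these trips must either fall steadily behind or form a much larger batch. The release times in that batch span about $2F^*$, and the trip itself takes about another $2F^*$.

## 6 Conclusions

For fractionally subadditive dispatch times, the single-trip plan has the best constant makespan guarantee available in polynomial time unless P = NP. In the worst case, the linear relaxation certifies no more than this plan's elementary analysis. Any better guarantee must use further structure in the dispatch time function. For the maximum flow time, submodularity is such a structure: it lowers the approximation threshold from unbounded to a value between 4 and 5.

The exact flow time threshold for submodular functions is not determined here. Our results also leave open the best makespan guarantee for submodular functions and for routing in symmetric metrics. Any improvement on the factor 2 in those settings must use properties that mode functions lack.

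## A Proofs from Section 4

### A.1 Label Cover

A Label Cover instance consists of a biregular bipartite multigraph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and an onto map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. We write $u_e$ and $v_e$ for the endpoints of $e$, and $E(v)$ for the edges at $v$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u_e))=\lambda(v_e)$. The instance's *value* is the largest fraction of edges satisfied by one labeling.

We use the following consequence of the PCP and parallel repetition theorems. The regular form comes from the 3SAT-5 construction of Feige (1998).

**Theorem 10** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\eta>0$, it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $\eta$, with alphabet sizes bounded by a constant depending only on $\eta$.*

For $g:U\to\mathbb R$, let $\bar g(v)$ be the average of $g(u_e)$ over $e\in E(v)$. By biregularity, $g$ and $\bar g$ have the same mean under the uniform distributions on $U$ and $V$.

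**Lemma 11.** *For every fixed $\eta>0$ and positive integer $s$, the hardness in Theorem 10 holds, with constant alphabet sizes, for instances in which $\operatorname{Var}(\bar g)\le\operatorname{Var}(g)/s$ for every $g:U\to\mathbb R$.*

*Proof.* Replace $U$ by $U^s$ and $\Sigma_U$ by $\Sigma_U^s$. For every old edge $e$, position $i$ and tuple $\mathbf u$ with $u_i=u_e$, create an edge from $\mathbf u$ to $v_e$ whose map applies $\pi_e$ to the $i$-th label. The new instance is biregular and has polynomial size, and its maps are onto.

An old labeling that satisfies every edge extends coordinatewise. Conversely, take a new labeling. Fixing $i$ and all other coordinates of $\mathbf u$ gives an old labeling. Averaging over these choices shows that the new value is at most the old one.

Now let $g:U^s\to\mathbb R$ have mean zero, and put $g_i(u)=\mathbb E[g(\mathbf u)\mid u_i=u]$. The functions $g_i(u_i)$ are the projections of $g$ onto mutually orthogonal subspaces, so $\sum_i\mathbb Eg_i^2\le\mathbb Eg^2$. Moreover, $\bar g(v)$ is the average of $g_i(u_e)$ over $i$ and the old edges $e$ at $v$. Jensen's inequality and biregularity give

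$$\mathbb E\bar g^2\le\frac1s\sum_i\mathbb Eg_i^2\le\frac1s\,\mathbb Eg^2.\qquad\square$$

### A.2 Proof of Lemma 5

Define the constants

$$\tau=\frac{\delta^2}{8k},\qquad G=\frac{16B}{\delta},\qquad\eta=\frac{\delta\tau}{16G},\qquad s=\Big\lceil\frac{64kG^2}{\delta^2}\Big\rceil,$$

and take a Label Cover instance from Lemma 11.

**Construction.** There is a mode $(t,u,\ell)$ of duration $1/|U|$ for each slot $t$, vertex $u\in U$ and label $\ell\in\Sigma_U$. The set $O_I$ contains an order $(I,v,\varphi)$ for each $v\in V$ and each map $\varphi:\Sigma_V\to I\times E(v)$. This order belongs to mode $(t,u,\ell)$ if there are $\sigma\in\Sigma_V$ and $e\in E(v)$ with

$$\varphi(\sigma)=(t,e),\qquad u_e=u,\qquad\pi_e(\ell)=\sigma.$$

Every order belongs to some mode because the maps $\pi_e$ are onto. The construction has polynomial size because $T$ and the alphabets are constant.

**Part (a).** Let $\lambda$ satisfy every edge. Put order $(I,v,\varphi)$ in $P_t$ if $\varphi(\lambda(v))=(t,e)$ for some $e$. Then $t\in I$, and the order belongs to mode $(t,u_e,\lambda(u_e))$. Giving weight one to the modes $(t,u,\lambda(u))$, $u\in U$, covers $P_t$ at cost one.

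**Part (b).** Assume the value is at most $\eta$. Let $w^1,\dots,w^k$ have total cost at most $B$, padding with zero vectors if necessary. Suppose each costs less than $(1-\delta)|I|$ on the slots of $I$. We find an order of $O_I$ that none of them covers.

Define

$$w(u,\ell)=\sum_{j,t}w^j(t,u,\ell),\qquad W(u)=\sum_\ell w(u,\ell),\qquad a(e,\sigma)=\sum_{\ell:\,\pi_e(\ell)=\sigma}w(u_e,\ell).$$

The mean of $W$ is the total cost, so it is at most $B$. Call a pair $(e,\sigma)$ *bad* if $W(u_e)>G$ or $a(e,\sigma)>\tau$. Let $b(v)$ be the maximum, over $\sigma$, of the fraction of edges $e\in E(v)$ for which $(e,\sigma)$ is bad.

*Step 1: bad pairs are rare.* Label each $v$ with a maximizer $\sigma_v$. Label each $u$ randomly, with probabilities proportional to $w(u,\cdot)$, or arbitrarily if $W(u)=0$. If $(e,\sigma_{v_e})$ is bad and $W(u_e)\le G$, then $e$ is satisfied with probability at least $\tau/G$. Such edges therefore form at most a $G\eta/\tau$ fraction of $E$. By Markov's inequality, edges with $W(u_e)>G$ form at most a $B/G$ fraction. Thus

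$$\mathbb E_v\,b(v)\le\frac{G\eta}\tau+\frac BG=\frac\delta8,$$

and $b(v)\le\delta/4$ for at least half of the vertices $v$.

*Step 2: choosing a vertex.* For each $j$, let

$$g^j(u)=\mathbf 1[W(u)\le G]\cdot\frac1{|I|}\sum_{t\in I}\sum_\ell w^j(t,u,\ell).$$

This function takes values in $[0,G]$ and has mean below $1-\delta$. Lemma 11 and Chebyshev's inequality give

$$\Pr_v\Big(\bar g^j(v)>1-\frac{3\delta}4\Big)\le\frac{16G^2}{s\delta^2}\le\frac1{4k}.$$

We can therefore fix a vertex $v$ with $b(v)\le\delta/4$ and $\bar g^j(v)\le1-3\delta/4$ for every $j$.

*Step 3: choosing an order.* Independently for each $\sigma$, draw $\varphi(\sigma)=(t,e)$ as follows. The slot $t$ is uniform in $I$, and the edge $e$ is uniform among those in $E(v)$ for which $(e,\sigma)$ is not bad. Put

$$Y^j_\sigma=\sum_{\ell:\,\pi_e(\ell)=\sigma}w^j(t,u_e,\ell),\qquad Y^j=\sum_\sigma Y^j_\sigma.$$

The weight that $w^j$ places on the modes containing order $(I,v,\varphi)$ is at most $Y^j$.

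For fixed $j$, the variables $Y^j_\sigma$ are independent and lie in $[0,\tau]$. Each $\sigma$ excludes at most a $\delta/4$ fraction of $E(v)$, and every edge with $W(u_e)>G$ is excluded. Summing over $\sigma$ gives

$$\mathbb EY^j\le\frac{\bar g^j(v)}{1-\delta/4}\le1-\frac\delta2,\qquad\operatorname{Var}Y^j\le\tau\,\mathbb EY^j\le\tau.$$

Hence $\Pr(Y^j\ge1)\le4\tau/\delta^2=1/(2k)$. With probability at least $1/2$, none of the $k$ vectors covers the order. □

## B Proofs from Section 5

We prove Theorem 9 by constructing two instances that agree on almost every query but have very different optimal values.

### B.1 The Two Instances

Fix an integer $K\ge8$ and set

$$\gamma=\frac1K,\qquad\kappa=\frac1{K^2},\qquad\mu=\frac1{4K^3},\qquad T=20K^5,$$

$$P=1+(K-1)\kappa,\qquad h=P-\mu\Big(\frac12-\gamma\Big).$$

Note that $1\le h\le1+\gamma$. Let $\alpha$ be a large multiple of $2K$, and put $\beta=(1/2+\gamma)\alpha$ and $L=K\alpha$.

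For all integers $0\le s<T$ and $1\le d\le K$, there is a *type* $\{s,s+d\}$ consisting of $2L$ orders released at time $sh$. Thus $n=2K^2T\alpha$. A type and its orders are *long* if $d=K$ and *short* otherwise. A long order has size $p_i=1/(2L)$, and a short order has size $p_i=\kappa/(2L)$. Writing $p(S)=\sum_{i\in S}p_i$, we have $p(N)=TP$.

Let $E_s$ be the set of orders whose type contains $s$, and call $s$ *inner* if $K\le s<T$. Divide each type $\{s,s'\}$ into $L$ pairs. Independently for each pair, assign a uniformly random member to $s$ and the other to $s'$. Let $H_s\subseteq E_s$ be the orders assigned to $s$.

For $X\subseteq E_s$, define

$$\rho^0_s(X)=\min\{\alpha,|X|\},\qquad\rho^1_s(X)=\min\big\{\alpha,\ \min\{\beta,|X\cap H_s|\}+\min\{\beta,|X\setminus H_s|\}\big\}.$$

These functions are monotone and submodular, with marginal values at most one. For $\theta\in\{0,1\}$, let

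$$f^\theta(S)=p(S)-\mu\sum_{s\text{ inner}}\Big(1-\frac{\rho^\theta_s(E_s\setminus S)}\alpha\Big).$$

Both functions are submodular and vanish on $\emptyset$. Each order lies in two sets $E_s$, so its marginal value is at least $p_i-2\mu/\alpha=p_i-\kappa/(2L)$. Hence both functions are monotone, and every long order has marginal value at least $(1-\gamma)/(2L)$. All data are rational and can be scaled to integers.

### B.2 Optimal Flow Times

**The function $f^1$.** If $s$ is inner, then $p(H_s)=P$ and $\rho^1_s(E_s\setminus H_s)=\beta$, so $f^1(H_s)\le h$. Any other $s$ lies in at most one long type, so $f^1(H_s)\le P-1/2\le h$.

The orders of $H_s$ are released during $[(s-K)h,sh]$. Dispatching each $H_s$ at time $sh$ therefore gives maximum flow time at most

$$(K+1)(1+\gamma).\tag{3}$$

**The function $f^0$.** We claim that every schedule has maximum flow time

$$\Phi\ge(1-\gamma)^2(4K-25).\tag{4}$$

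We may assume $\Phi\le5K$. Say that a batch $S$ *collects* an inner index $s$ if $|E_s\setminus S|<\alpha$. Such a batch contains more than a $1-\gamma$ fraction of every type containing $s$. Consequently, each index is collected by at most one batch. Two collected indices at distance at most $K$ share a type, so they are collected by the same batch.

If $m$ indices are collected, the total dispatch time is at least $TP-\mu m$. All trips take place during $[0,Th+\Phi]$, so

$$m\ge\Big(\frac12-\gamma\Big)T-\frac\Phi\mu\ge\Big(\frac12-2\gamma\Big)T.$$

Divide the collected indices into maximal *clusters* in which consecutive members differ by at most $K$. For a cluster $\Gamma$ with smallest member $a$ and largest member $b$, the interval $\{a,\dots,b+K\}$ has $\nu=b-a+K+1$ elements. These intervals are disjoint and lie in $\{K,\dots,T+K-1\}$. Some cluster therefore satisfies $|\Gamma|\ge(1/2-2\gamma)\nu$. Since also $|\Gamma|\le\nu-K$, we obtain

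$$\nu\ge\frac{2K}{1+4\gamma}\ge2K-8,\qquad2|\Gamma|\ge(1-4\gamma)\nu\ge2K-16.$$

A single batch $S$ collects all of $\Gamma$. It contains orders of types $\{a-K,a\}$ and $\{b,b+K\}$, whose release times differ by $(\nu-1)h\ge\nu-1$.

The number of long types meeting $\Gamma$ is

$$|\Gamma\cup(\Gamma-K)|\ge2|\Gamma|-\max\{0,\nu-2K\},$$

because $\Gamma\cap(\Gamma-K)\subseteq\{a,\dots,b-K\}$. By the bound on marginal values, each of these types contributes at least $(1-\gamma)^2$ to $f^0(S)$. Therefore

$$\Phi\ge\nu-1+f^0(S)\ge(1-\gamma)^2\big(\min\{\nu,2K\}-1+2|\Gamma|\big)\ge(1-\gamma)^2(4K-25),$$

which proves (4). Choose $K$ large enough that the ratio of (4) to (3) exceeds $4-\varepsilon$.

### B.3 Indistinguishability

Fix $X\subseteq E_s$ with $|X|\le\alpha$. The variable $|X\cap H_s|$ has mean $|X|/2$, and it is a constant plus a sum of at most $\alpha$ independent fair bits. By Hoeffding's inequality, both $|X\cap H_s|$ and $|X\setminus H_s|$ are at most $\beta$, except with probability $2e^{-2\gamma^2\alpha}$. When they are, $\rho^1_s(X)=\rho^0_s(X)$.

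If $|X|>\alpha$, apply this argument to a fixed subset of size $\alpha$ and use monotonicity. It follows that, for every fixed $S\subseteq N$,

$$\Pr\big(f^1(S)\ne f^0(S)\big)\le2Te^{-2\gamma^2\alpha}=2Te^{-4cn},\qquad\text{where }c=\frac{\gamma^2}{4K^2T}.$$

Fix the algorithm's random bits and run it on $f^0$. Its queries and its at most $n$ output batches do not depend on the sets $H_s$. For large $n$, the two functions agree on all of them except with probability

$$(e^{cn}+n)\,2Te^{-4cn}\le e^{-cn}.$$

When they agree, the algorithm returns the same schedule on $f^1$. If that schedule is feasible, its maximum flow time satisfies (4), while the optimum for $f^1$ is at most (3). Averaging over the random bits and the sets $H_s$ yields one instance $f^1$ on which the algorithm succeeds with probability at most $e^{-cn}$. □
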